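# Exploiting Reciprocity in Altruism Design: Full Investment Below the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal can encourage investment in a networked public goods game by paying for ties that make agents care about one another. When ties are reciprocal, one tie can motivate two agents. Yet the known approximation algorithm for making full investment an equilibrium, due to Yu, Kempe, and Vorobeychik, treats each agent separately and loses a factor of $2+\epsilon$. We ask whether an efficient algorithm can guarantee any gain from reciprocity. For single-edge modifications with arbitrary costs, we give a randomized algorithm that makes full investment an equilibrium at expected cost at most $1.787$ times the optimum, and $1.633$ times the optimum on bipartite networks. The analysis rests on a new bound for the cost of completing a random set to a knapsack cover. The bound also yields a randomized $13/7$-approximation for all covering integer programs with at most two nonzeros per column. Finally, suppose that one altruism graph must sustain full investment in $d$ games. A ratio below 2 remains achievable for every fixed $d$, but each ratio below 2 is NP-hard once $d$ is a large enough constant.

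## 1 Introduction

Whether a person wears a mask or gets vaccinated depends in part on how much she cares about those she would protect. A public health agency can strengthen such concern, for instance by introducing neighbors to one another. An introduction is paid for once but acts on two people, so a well-planned campaign should look for introductions that are useful on both sides.

Yu, Kempe, and Vorobeychik [2021] formalized such campaigns as modifications of an *altruism graph*. When altruism is directed and edges are bought one at a time, their problem splits into one Knapsack problem per agent and has an FPTAS. When altruism is reciprocal, the subproblems interact, and for a general target profile even feasibility is NP-complete. For the target in which everyone invests, they obtain a $(2+\epsilon)$-approximation by solving the directed problem and making every chosen edge reciprocal.

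That algorithm never looks for an edge that serves both endpoints, and it can lose the full factor. Suppose that $n$ agents all interact and each needs one tie. If everyone picks the same person, about $n$ ties are bought where $n/2$ suffice. A matching algorithm repairs this example. In general, however, an agent needs a combination of ties of different values, and a tie chosen by a neighbor may save her nothing. *Can a computationally bounded principal guarantee any gain from reciprocity?*

We show that he can. For the full-investment target and single-edge modifications, we give a randomized approximation algorithm with ratio $3-2/\sqrt e+\epsilon$, which is below $1.787$ for small $\epsilon$. The network, benefit functions, and edge costs are arbitrary. On bipartite networks the ratio is $2-1/e+\epsilon$. Our main technical result is that a random set of free items, drawn independently with the marginals of a random knapsack cover, saves a constant fraction of that cover's expected cost. This holds even though free items can be complements.

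The argument extends to several actions per pair of agents, which gives a randomized $13/7$-approximation for covering integer programs with at most two nonzeros per column. We then consider one altruism graph serving $d$ games. Here reciprocity can be exploited for every fixed $d$, but the hardness threshold tends to 2 as $d$ grows.

**Related Work.** Our work draws on three lines of research: altruism design, sparse integer programs, and correlation gaps.

Yu et al. [2021] showed that the reciprocal problem with the full-investment target is strongly NP-hard, and solved the case of uniform marginal benefits. Maiti and Dey [2022] proved NP-hardness on trees and on networks of bounded degree. Pritchard and Chakrabarty [2011] studied covering programs with two nonzeros per column. They showed that a special case, *demand edge cover* on multigraphs, is NP-hard to approximate within $17/16-\epsilon$. We know of no earlier ratio below 2 for the general reciprocal problem or for demand edge cover.

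Our relaxation and rounding scheme are not new. The relaxation is the covering form of the knapsack intersection LP [Jozefiak et al., 2023]. In the rounding scheme, some vertices sample local solutions and the others respond. Goemans and Pan [2026] use this scheme for demand matching, a packing problem, and they also group parallel edges into bundles. Chandrasekaran and Kalathur [2026] use it for *flexible edge cover*, in which each vertex must satisfy one of two cardinality constraints. They prove ratios $1.78$ on simple graphs and $1.607$ on simple bipartite graphs, and announce $1.73$ on multigraphs. These ratios are better than ours on the instances that the problems share. Their analysis rests on an exponential decay bound for cardinality constraints, which fails for knapsack constraints (Section 5). Our contribution is an analysis for arbitrary item sizes.

Comparisons between independent and correlated sampling are known as correlation gaps [Agrawal et al., 2010]. We borrow the use of Poisson clocks from the analysis of submodular functions by Calinescu et al. [2007], although the savings in our setting are not submodular.

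## 2 Public Goods Games with Reciprocal Altruism

We use the model of Yu et al. [2021].

**The Game:** A *binary networked public goods* (BNPG) game is played on a simple undirected graph $H=(V,E_H)$. Agent $i$ chooses $x_i\in\{0,1\}$, where 1 means investing. If $n_i$ of her neighbors invest, she receives the benefit $g_i(x_i,n_i)$ and pays $c_ix_i$. The function $g_i$ is non-negative and non-decreasing.

**Reciprocal Altruism:** An undirected altruism graph $G$ on $V$ and a constant $a>0$ give the utilities
$$U_i(\boldsymbol x)=g_i(x_i,n_i)-c_ix_i+a\sum_{j\in\mathcal N_i^{(H)}\cap\mathcal N_i^{(G)}}g_j(x_j,n_j),$$
where $\mathcal N_i$ denotes the neighborhood of $i$ in the indicated graph.

Under full investment, $n_i$ is the degree of $i$ in $H$. For these values, let $\Delta_j=g_j(1,n_j)-g_j(1,n_j-1)\ge0$ and $\theta_i=c_i-g_i(1,n_i)+g_i(0,n_i)$. Full investment is a pure-strategy Nash equilibrium (PSNE) if and only if
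$$a\sum_{j\in\mathcal N_i^{(H)}\cap\mathcal N_i^{(G)}}\Delta_j\ \ge\ \theta_i\qquad\text{for all }i.\tag{1}$$

## 3 Modifying the Altruism Graph

**Definition 3.1 (Reciprocal altruism network modification, $\mathrm{ANM}_d$).** **Given:** $d$ BNPG games on the same graph $H$, an undirected altruism graph $G^{\rm in}$, and a cost $\gamma_f\ge0$ for adding or removing each pair $f$. **Goal:** modify $G^{\rm in}$ at minimum cost so that full investment is a PSNE of each game.

The problem of Yu et al. discussed above is $\mathrm{ANM}_1$. By (1), it never helps to remove an edge or to add a pair outside $H$. Let $E$ be the set of edges of $H$ that are not in $G^{\rm in}$, and let $\delta(i)$ be those incident to $i$. Give the edge $ij$ the *size* $s_i(ij)=a\Delta_j$ at $i$. Let the *demand* $b_i$ be $\theta_i$ minus the contribution of $G^{\rm in}$ to (1). We extend sizes and costs additively to sets. Then $\mathrm{ANM}_1$ becomes
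$$\min\{\gamma(F):F\subseteq E,\ \ s_i(F\cap\delta(i))\ge b_i\ \text{ for all }i\}.\tag{2}$$

A set $S\subseteq\delta(i)$ is a *cover* of $i$ if $s_i(S)\ge b_i$. With $d$ games, a cover must satisfy $d$ such inequalities. We write $\mathcal C_i$ for the family of covers of $i$.

All data are rational, and we assume that $F=E$ is feasible, since otherwise no solution exists. A *randomized $\alpha$-approximation* runs in polynomial time, always returns a feasible solution, and has expected cost at most $\alpha\cdot\mathrm{OPT}$. Throughout, $0<\epsilon\le1$.

## 4 An LP over Local Covers

The relaxation lets each agent choose a distribution over her covers:
$$\begin{array}{lll}\text{Minimize}&\sum_{f\in E}\gamma_fy_f&\text{subject to}\\[2pt] &\sum_{S\in\mathcal C_i}\mu_{i,S}=1&\text{for all }i,\\[2pt] &\sum_{S\in\mathcal C_i:\,f\in S}\mu_{i,S}\le y_f&\text{for all }i\text{ and }f\in\delta(i),\\[2pt] &\mu,y\ge0.\end{array}\tag{3}$$
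Its value $\mathrm{LP}$ is at most $\mathrm{OPT}$. It can be solved approximately by the standard method of approximate separation (see Carr and Vempala [2002]).

**Lemma 4.1.** *Consider (3) on a loopless multigraph, with arbitrary nonempty families $\mathcal C_i$. Suppose that an oracle finds a $(1+\epsilon)$-approximately cheapest member of $\mathcal C_i$ under any non-negative prices. Then a solution with polynomial support and value at most $(1+\epsilon)^2\mathrm{LP}$ can be found in oracle time polynomial in the input size and $1/\epsilon$.*

For one game, the FPTAS for minimum Knapsack is such an oracle. All proofs are in the Supplementary Material.

## 5 Rounding for One Game

### 5.1 One Action per Pair

Take the solution from Lemma 4.1, and lower each $y_f$ to the larger of its two marginals. Supersets of covers are covers. By adding edges at random to a draw from $\mu_i$, we can therefore sample a cover $S_i$ with $\Pr[f\in S_i]=y_f$ for every $f\in\delta(i)$. We round as follows.

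1. Make each agent a *leader* independently with probability $1/2$. If $H$ is bipartite, instead let one side be the leaders. The other agents are *followers*.
2. Independently for each leader $i$, draw $S_i$ and buy its edges.
3. For each follower $i$, let $R_i$ be the edges of $\delta(i)$ bought in Step 2. Buy a $(1+\epsilon)$-approximately cheapest set that completes $R_i$ to a cover of $i$.

The difficulty is to show that the free edges $R_i$ are useful. For one agent, define the *completion cost*
$$r(R)=\min\{\gamma(T):R\cup T\text{ is a cover}\}.$$

Suppose that the demand is 3, one item has size 3 and cost 1, and three items have size 1 and cost $1/2$. The first free small item saves nothing, while the second saves $1/2$. Now let $S$ be the large item with probability $0.9$, and the three small items otherwise. Make each item $f$ free independently with probability $1-\exp(-\Pr[f\in S])$. The expected completion cost exceeds $0.40$, whereas $e^{-1}\,\mathbb E\gamma(S)<0.39$. So the exponential decay familiar from submodular functions and cardinality constraints fails. A slower decay always holds.

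**Theorem 5.1.** *Consider one demand and finitely many items with non-negative sizes and costs. Let $S$ be any random cover and let $0<t\le1$. If $R$ contains each item $f$ independently with probability at least $1-\exp(-t\Pr[f\in S])$, then*
$$\mathbb E\,r(R)\ \le\ \frac{1-e^{-t}}{t}\ \mathbb E\,\gamma(S).$$

The proof lets free items arrive over time. The cost of a *fractional* completion does decay exponentially, and rounding it up wastes part of only one item. That item may be very expensive. But it also has a chance of arriving for free in the next instant, so a large rounding loss forces the true completion cost to fall quickly. This tradeoff gives a differential inequality whose solution is the stated bound.

**Theorem 5.2.** *$\mathrm{ANM}_1$ has a randomized approximation algorithm, running in time polynomial in the input size and $1/\epsilon$, with ratio*

- *$3-2/\sqrt e+\epsilon$ for every $H$, and*
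- *$2-1/e+\epsilon$ when $H$ is bipartite.*

*The same holds for (2) on a simple graph with arbitrary non-negative sizes.*

### 5.2 Several Actions per Pair

The principal may have several ways to connect two agents, each with its own cost and its own additive effect on either side. Problem (2) is then posed on a multigraph. A follower may now receive several correlated edges from one leader. We handle this by grouping parallel edges into bundles, at some loss in the constant.

**Theorem 5.3.** *There is a randomized $13/7$-approximation for $\min\{\gamma^{\top}z:Mz\ge b,\ 0\le z\le u,\ z\text{ integral}\}$ when*

- *all data are non-negative, with entries of $u$ allowed to be infinite, and*
- *each column of $M$ has at most two nonzero entries.*

This class includes demand edge cover.

## 6 Several Games

The same social ties may influence several decisions, such as masking and vaccination. The principal may also be unsure which of $d$ games is being played. Both situations lead to $\mathrm{ANM}_d$. For fixed $d$, treating the agents separately still gives $2+\epsilon$, and this can again be improved.

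**Theorem 6.1.** *For every fixed $d$, $\mathrm{ANM}_d$ has a randomized $\big(2-\tfrac14(16d)^{-d}\big)$-approximation.*

The improvement vanishes as $d$ grows. The next result shows that some such decline is inherent.

**Theorem 6.2.** *For every $\epsilon>0$ there is a constant $d$ such that $\mathrm{ANM}_d$ is NP-hard to approximate within $2-\epsilon$, even when*

- *$H$ is bipartite, with maximum degree bounded in terms of $\epsilon$,*
- *$G^{\rm in}$ is empty and every pair costs 1, and*
- *each benefit function $g_j(x_j,n_j)$ is either $n_j$ or $0$.*

On these instances, a cheapest cover of each agent can be found by enumeration, and the union of these covers is a 2-approximation. Thus 2 is the best ratio that holds for all $d$ on networks of bounded degree, unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{RP}=\mathrm{NP}$, for randomized algorithms).

## 7 Conclusion

For the full-investment target with single-edge modifications, an efficient principal can beat the factor 2 that comes from treating agents separately. This remains true for any fixed number of games, but the guaranteed gain disappears as that number grows.

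We have not determined the best ratio for one game. A triangle in which everyone needs one tie shows that the integrality gap of (3) is at least $4/3$, and our proof bounds it by $3-2/\sqrt e$. Our analysis credits an edge to both endpoints only if it joins a leader to a follower. Letting followers also help one another may improve the ratio, but it would require an analysis that tolerates correlated free edges.

## References

- S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.
- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.
- K. Chandrasekaran and K. Kalathur. Flexible edge cover: A disjunctive programming driven approximation. arXiv:2611.10189, 2026.
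- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- A. Frieze and M. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem. *European Journal of Operational Research*, 1984.
- M. Goemans and Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.
- A. Jozefiak, F. B. Shepherd, and N. Weninger. A knapsack intersection hierarchy. *Operations Research Letters*, 2023.
- A. Maiti and P. Dey. On binary networked public goods game with altruism. arXiv:2205.00442, 2022.
- D. Pritchard and D. Chakrabarty. Approximability of sparse integer programs. *Algorithmica*, 2011.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- L. A. Vinh. The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European Journal of Combinatorics*, 2011.
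- S. Yu, D. Kempe, and Y. Vorobeychik. Altruism design in networked public goods games. *IJCAI*, 2021. arXiv:2105.00505.

# Supplementary Material

## A Proof of Lemma 4.1

The dual of (3) maximizes $\sum_i v_i$ over values $v_i$ and prices $p_i(f)\ge0$, subject to
$$v_i\le p_i(S)\quad(S\in\mathcal C_i),\qquad p_i(f)+p_j(f)\le\gamma_f\quad(f=ij).$$

First call the oracle for each agent with prices $\gamma$, and let $Z_0$ be the total cost of the answers. These answers, and the dual prices $\gamma/2$, show that $Z_0/(2+2\epsilon)\le\mathrm{LP}\le Z_0$. If $Z_0=0$, we are done.

For a target $Z$, run the ellipsoid method on the dual with the added constraint $\sum_iv_i\ge Z$. Check this constraint and the price constraints directly. For each agent $i$, check $v_i\le p_i(S)$ only for the oracle's answer $S$. There are two outcomes.

- Some point passes all checks. Then $(v/(1+\epsilon),p)$ is dual feasible, so $Z\le(1+\epsilon)\mathrm{LP}$.
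- The polynomially many constraints generated are infeasible. By duality, (3) restricted to the generated sets and the initial answers has value below $Z$.

Start at $Z=Z_0/(2+2\epsilon)$ and multiply by $1+\epsilon$ until the second outcome occurs. This takes $O(1/\epsilon)$ rounds and ends with $Z\le(1+\epsilon)^2\mathrm{LP}$. Then solve the restricted program. ∎

## B Proof of Theorem 5.1

We prove a version in which items arrive in blocks, since Theorem 5.3 needs it. Partition the items into blocks, and write $A^j$ for the part of a set $A$ in block $j$. Each block has an independent Poisson clock of rate 1. Whenever clock $j$ rings, a fresh independent copy of $S^j$ arrives. Let $R_t$ be the union of the arrivals up to time $t$.

This is a Markov chain with finitely many states. Hence every set function $\phi$ satisfies
$$\frac{d}{dt}\,\mathbb E\,\phi(R_t)=-\,\mathbb E\sum_j\big[\phi(R_t)-\phi(R_t\cup S^j)\big],\tag{4}$$
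where $S$ is independent of $R_t$. Put $P(t)=\mathbb E\,r(R_t)$ and $C=\mathbb E\,\gamma(S)$. We write $s$ for the sizes and $b$ for the demand.

The first lemma completes $R_t$ from within a fixed cover. Its first two steps are a weighted, fractional counterpart of Lemmas 3.3 and 3.4 of Chandrasekaran and Kalathur [2026].

**Lemma B.1.** *Fix a cover $Q$ and a time $t$. There are a random set $T\subseteq Q$, jointly distributed with $R_t$, and numbers $\ell_f\ge0$ with $\sum_{f\in Q}\ell_f\le1$, such that $R_t\cup T$ is always a cover and*
$$\Pr[f\in T]\le e^{-t}+\ell_f\qquad\text{for all }f\in Q.$$

*Proof.* **Residual demands.** For a set $A$, let $\phi_A(R)=\max\{0,\,b-s(R\cup A)\}$. Then
$$\phi_A(R)-\phi_A(R\cup S^j)=\min\{\phi_A(R),\ s(S^j\setminus(R\cup A))\}.$$
Since $S$ is a cover, the sizes on the right sum over $j$ to at least $\phi_A(R)$. The minima therefore do too. By (4), the derivative of $\mathbb E\phi_A(R_t)$ is at most $-\mathbb E\phi_A(R_t)$, so
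$$\mathbb E\,\phi_A(R_t)\le e^{-t}\phi_A(\emptyset).\tag{5}$$

**Fractional completions.** Discard the items of size zero from $Q$. If none remain, take $T=\emptyset$. Otherwise, for an order $\sigma=(f_1,\dots,f_m)$ of $Q$, put $A_h=\{f_1,\dots,f_h\}$ and
$$z^\sigma_{f_h}(R)=\frac{\phi_{A_{h-1}}(R)-\phi_{A_h}(R)}{s(f_h)}.$$
This equals 0 if $f_h\in R$, and $\min\{1,\phi_{A_{h-1}}(R)/s(f_h)\}$ otherwise. If a coordinate lies strictly between 0 and 1, all later coordinates vanish, so at most one is fractional. Also $\sum_fs(f)z_f^\sigma(R)=\phi_\emptyset(R)$, because $\phi_Q=0$. Hence the support of $z^\sigma(R)$ completes $R$ to a cover.

Let $\omega$ be any probability distribution on $Q$. Choose $\sigma$ so that $\rho_h=\omega_{f_h}/s(f_h)$ is non-decreasing, and set $\rho_0=0$. Summation by parts gives
$$\sum_f\omega_fz_f^\sigma(R)=\sum_{h=1}^m(\rho_h-\rho_{h-1})\,\phi_{A_{h-1}}(R).$$
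The coefficients are non-negative, so (5) yields
$$\sum_f\omega_f\,\mathbb Ez_f^\sigma(R_t)\le e^{-t}\sum_f\omega_fz_f^\sigma(\emptyset)\le e^{-t}.$$

**Rounding up.** Apply the minimax theorem to the finite game in which one player picks $\sigma$, the other picks $f$, and the payoff is $\mathbb Ez_f^\sigma(R_t)$. We obtain a random order $\sigma$, independent of $R_t$, with $\mathbb Ez_f^\sigma(R_t)\le e^{-t}$ for all $f$ simultaneously.

Let $T$ be the support of $z^\sigma(R_t)$, and let $\ell_f=\Pr[0<z_f^\sigma(R_t)<1]$. These events are disjoint, so $\sum_f\ell_f\le1$. Finally, $\Pr[f\in T]=\Pr[z_f^\sigma(R_t)=1]+\ell_f\le e^{-t}+\ell_f$. ∎

The second lemma makes one further block free and charges it to the derivative of $P$. It holds for any family of covers that is closed under supersets.

**Lemma B.2.** *Fix $t$ and $w\in[0,1]$. Suppose that for every cover $Q$ there are a random set $T\subseteq Q$ completing $R_t$ to a cover, and numbers $\pi_j\in[0,w]$ with $\sum_j\pi_j\le1$, such that*
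$$(1-\pi_j)\Pr[f\in T]\le1-w\qquad\text{for all }j\text{ and }f\in Q^j.\tag{6}$$
*Then $P(t)+wP'(t)\le(1-w)C$.*

*Proof.* Fix $Q$. Independently of $(R_t,T)$, let $X=Q^j$ with probability $\pi_j$, and let $X=\emptyset$ with the remaining probability. The set $T\setminus X$ completes $R_t\cup X$, so (6) gives
$$\mathbb E\,r(R_t\cup X)\le\mathbb E\,\gamma(T\setminus X)\le(1-w)\gamma(Q).$$
On the other hand, $r$ is non-increasing and $\pi_j\le w$, so
$$\begin{aligned}\mathbb E\,r(R_t\cup X)&=P(t)-\sum_j\pi_j\,\mathbb E\big[r(R_t)-r(R_t\cup Q^j)\big]\\&\ge P(t)-w\sum_j\mathbb E\big[r(R_t)-r(R_t\cup Q^j)\big].\end{aligned}$$
Combine the two bounds and average over $Q$ distributed as $S$. By (4), the last sum averages to $-P'(t)$. ∎

**Lemma B.3.** *For one demand and $0<t\le1$, we have $P(t)\le\frac{1-e^{-t}}t\,C$.*

*Proof.* Let $w=t/(1+t)$. Given $Q$, take $T$ and $\ell$ from Lemma B.1. Put $L_j=\sum_{f\in Q^j}\ell_f$ and $\pi_j=\min\{w,L_j\}$, so that $\sum_j\pi_j\le1$.

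If $\pi_j=w$, then (6) is immediate. Otherwise $\pi_j=L_j$, and for $f\in Q^j$ the AM–GM inequality gives
$$(1-\pi_j)\Pr[f\in T]\le(1-L_j)(e^{-t}+L_j)\le\Big(\frac{1+e^{-t}}2\Big)^2=e^{-t}\cosh^2\frac t2\le e^{-t+t^2/4}.$$
On $[0,1]$ we have $1/(1+t)\le1-t/2$, and integrating gives $\ln(1+t)\le t-t^2/4$. So the right side is at most $1/(1+t)=1-w$, and (6) holds.

Lemma B.2 now gives $(1+t)P(t)+tP'(t)\le C$ on $[0,1]$. Equivalently,
$$\big(te^tP(t)\big)'\le e^tC.$$
Integrating from 0 yields $te^tP(t)\le(e^t-1)C$. ∎

For Theorem 5.1, take singleton blocks. Then $R_t$ contains each $f$ independently with probability $1-\exp(-t\Pr[f\in S])$. We can couple the sets so that $R_t\subseteq R$, which gives $r(R)\le r(R_t)$. ∎

## C Proof of Theorem 5.2

Every agent receives a cover, so the output is feasible. Step 3 uses the Knapsack FPTAS. Put
$$Y=\sum_f\gamma_fy_f\le(1+\epsilon)^2\mathrm{LP},\qquad C_i=\mathbb E\,\gamma(S_i)=\sum_{f\in\delta(i)}\gamma_fy_f,$$
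so that $\sum_iC_i=2Y$.

Condition on $i$ being a follower. The edge $ij$ lies in $R_i$ exactly when $j$ is a leader and $ij\in S_j$. This has probability $y_{ij}/2$. The graph is simple, so different edges at $i$ lead to different neighbors, and these events are independent. Since $y/2\ge1-e^{-y/2}$, Theorem 5.1 with $t=1/2$ bounds the expected completion cost of $i$ by $2(1-e^{-1/2})C_i$. The expected total cost is therefore at most
$$\sum_i\Big(\frac12+\frac{1+\epsilon}2\cdot2(1-e^{-1/2})\Big)C_i\le(1+\epsilon)\Big(3-\frac2{\sqrt e}\Big)Y.$$

In the bipartite case, the $C_i$ sum to $Y$ on each side. A follower receives each edge $f$ independently with probability $y_f$. Theorem 5.1 with $t=1$ bounds the expected total cost by $Y+(1+\epsilon)(1-1/e)Y$.

Rescaling $\epsilon$ proves both claims. The special form of the sizes was never used. ∎

## D Proof of Theorem 5.3

**Reduction to a multigraph.** Delete zero columns and round $u$ down. Cap each $u_f$ at the largest value of $\lceil b_i/M_{if}\rceil$ over its nonzero entries. Replace each variable by $O(\log(u_f+1))$ binary variables, with multiplicities $1,2,4,\dots$ and a remainder, whose subset sums are exactly $0,\dots,u_f$. Buy all columns of cost zero and reduce the demands accordingly. Attach columns with one nonzero entry to a dummy agent of demand zero.

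We now have (2) on a loopless multigraph. Every edge has positive cost, and positive size at one or both ends. Let $E_{ij}$ be the set of edges between $i$ and $j$.

**Lemma D.1.** *For fixed $\epsilon$, one can compute in polynomial time a family of subsets of $E_{ij}$, called bundles, with the following property. For every $A\subseteq E_{ij}$, some bundle $B$ has $s_i(B)\ge s_i(A)$, $s_j(B)\ge s_j(A)$, and $\gamma(B)\le(1+\epsilon)^2\gamma(A)$.*

*Proof.* Let $m=|E_{ij}|$. Choose $\gamma'_f\in[\gamma_f,(1+\epsilon)\gamma_f]$ so that the lines
$$\{(p,p'):p\,s_i(f)+p's_j(f)=\gamma'_f\}$$
are distinct and no three meet in a point. This can be done one edge at a time. At most $m^2$ values are forbidden at each step, so one of $m^2+1$ equally spaced candidates works.

Let $h=\lceil2/\epsilon\rceil$. Every set of at most $h$ edges is a bundle. For a set $K$ of exactly $h$ edges, let $E_K$ consist of the edges outside $K$ whose $\gamma'$-cost is at most that of every edge in $K$. For every point $(p,p')$, we also take the bundle
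$$K\cup\{f\in E_K:\gamma'_f\le p\,s_i(f)+p's_j(f)\}.\tag{7}$$
For a given $K$, this set depends only on the face of the line arrangement that contains $(p,p')$. There are $O(m^2)$ faces, and they can be enumerated in polynomial time.

Suppose that $|A|>h$, and let $K$ be the $h$ most expensive edges of $A$ under $\gamma'$. Minimize $\sum_f\gamma'_fz_f$ over $z\in[0,1]^{E_K}$, subject to $z$ having size at least that of $A\setminus K$ at both $i$ and $j$. The optimum is at most $\gamma'(A\setminus K)$.

Let $z$ be optimal, let $(p,p')$ be optimal multipliers of the two size constraints, and let $B$ be the bundle (7). By complementary slackness, $B$ contains the support of $z$, which gives both size bounds. Moreover, $z_f=1$ whenever the inequality in (7) is strict, and equality holds for at most two edges. Thus
$$\gamma(B)\le\gamma'(B)\le\gamma'(A)+\tfrac2h\gamma'(K)\le(1+\epsilon)^2\gamma(A).\qquad∎$$

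**The algorithm.** Form (3) with the nonempty bundles as edges. Let $\mathcal C_i$ consist of the choices of at most one bundle per neighbor whose union covers $i$. By Lemma D.1, this LP has value at most $(1+\epsilon)^2\mathrm{OPT}$.

The oracle problem is multiple-choice minimum Knapsack, which has the usual FPTAS: guess the largest price used, round the prices, and compute by dynamic programming the largest size attainable at each rounded price. Lemma 4.1 therefore gives a solution of value $Y\le(1+\epsilon)^4\mathrm{OPT}$. Let $\nu_i(B)\le y_B$ be the probability that $\mu_i$ selects the bundle $B$.

Make each agent a leader independently with probability $\lambda=2/7$. Each leader $i$ buys an independent draw from $\mu_i$. Each follower $i$ completes the received edges $R_i$ using the Knapsack FPTAS on individual edges.

**Analysis.** Let $t=\ln(7/5)$, so that $1-e^{-t}=\lambda$. Condition on $i$ being a follower. We apply Lemma B.3 with the blocks $E_{ij}$, taking $S$ to be the union of a draw from $\mu_i$.

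Couple $R_t$ with $R_i$ as follows, independently for each neighbor $j$. Clock $j$ rings by time $t$ exactly when $j$ is a leader. The first arrival in block $j$ is maximally coupled with the possibly empty bundle that $j$ draws in $E_{ij}$. Later arrivals are independent.

The probability that the first arrival occurs and equals $B$, while $j$ draws something else, is $\lambda(\nu_i(B)-\nu_j(B))^+$. The expected number of later arrivals is $t-\lambda$. Hence
$$\mathbb E\,\gamma(R_t\setminus R_i)\le\sum_j\sum_{B\subseteq E_{ij}}\gamma(B)\big[\lambda(\nu_i(B)-\nu_j(B))^++(t-\lambda)\nu_i(B)\big],$$
where $B$ ranges over bundles. We also have $r(R_i)\le\gamma(R_t\setminus R_i)+r(R_t)$, and Lemma B.3 gives $\mathbb E\,r(R_t)\le(\lambda/t)\sum_B\gamma(B)\nu_i(B)$.

Put $\beta=\lambda+(1-\lambda)(\lambda/t+t-\lambda)$. Summing over all agents, a bundle $B\subseteq E_{ij}$ contributes at most
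$$(1+\epsilon)\gamma(B)\Big[\beta\big(\nu_i(B)+\nu_j(B)\big)+\lambda(1-\lambda)\,|\nu_i(B)-\nu_j(B)|\Big]$$
to our bound on the expected cost. Since $\lambda(1-\lambda)\le\beta$, the bracket is at most $2\beta\max\{\nu_i(B),\nu_j(B)\}\le2\beta y_B$. The expected cost is thus at most $2\beta(1+\epsilon)^5\mathrm{OPT}$.

Finally, $\lambda/t+t-\lambda=0.89990\ldots<0.9$, so $2\beta<2(\frac27+\frac57\cdot0.9)=\frac{13}7$. A small enough constant $\epsilon$ completes the proof. ∎

## E Proof of Theorem 6.1

We use the algorithm of Section 5.1 with random leaders. For fixed $d$, the oracle and Step 3 are implemented by the standard enumeration scheme (cf. Frieze and Clarke [1984]). Guess the $\lceil d/\epsilon\rceil$ most expensive items of an optimal solution, or the whole solution if it is smaller. Solve the fractional problem on the remaining items that are no more expensive, and round up a basic optimum. It has at most $d$ fractional coordinates, so the loss is a factor of at most $1+\epsilon$.

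Fix a follower and use the process of Appendix B with singleton blocks. Covers and $r$ now refer to all $d$ demands. Put
$$\tau=\frac1{4d},\qquad q=1-e^{-\tau},\qquad w=(q/2)^d.$$
Since $1/(8d)\le q\le1/4$, we have $(16d)^{-d}\le w\le1/8$.

Let $t\ge1/4$ and fix a cover $Q$. The arrivals in $d$ disjoint time intervals of length $\tau$ give $d$ independent copies of $R_\tau$, all contained in $R_t$. Apply Lemma B.1 to the $k$-th copy and the $k$-th demand, with independent randomness for each $k$. This gives independent sets $T_k\subseteq Q$ and numbers $\ell_{k,f}$. The union $T=\bigcup_kT_k$ completes $R_t$ for every demand.

Call $f\in Q$ *heavy* if $\ell_{k,f}\ge q/2$ for some $k$. There are at most $2d/q$ heavy items. Set $\pi_f=w$ for heavy items and $\pi_f=0$ otherwise. Then
$$\sum_f\pi_f\le d(q/2)^{d-1}\le1.$$
Condition (6) is immediate for a heavy item. Any other item has $\Pr[f\notin T_k]\ge q/2$ for each $k$, so $\Pr[f\notin T]\ge w$ and (6) holds again.

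By Lemma B.2, the function $e^{t/w}\big(P(t)-(1-w)C\big)$ is non-increasing for $t\ge1/4$. Since $P(1/4)\le r(\emptyset)\le C$,
$$P(1/2)\le(1-w)C+wCe^{-1/(4w)}\le(1-w/2)C.$$
The calculation in Appendix C now gives the ratio $(1+\epsilon)^3(2-w/2)$. This is at most $2-w/4$ when $\epsilon$ is small enough in terms of $d$. ∎

## F Proof of Theorem 6.2

We reduce from Label Cover. An instance consists of a simple bipartite graph $(U,W,D)$ without isolated vertices, label sets $\Sigma_U$ and $\Sigma_W$, and a map $\psi_{uv}:\Sigma_U\to\Sigma_W$ for each edge $uv\in D$. A labeling satisfies $uv$ if $\psi_{uv}$ sends the label of $u$ to the label of $v$. We use two published results.

**Lemma F.1** (Arora et al. [1998] and Raz [1998]; see Feige [1998] for bounded degree). *For every $\eta>0$ there is a $k$ such that the following is NP-hard on instances whose degrees and label set sizes are at most $k$: distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction.*

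**Lemma F.2** (Vinh [2011]). *Let $q$ be an odd prime. A set $A$ of points and a set $B$ of lines in $\mathbb F_q^2$ have at most $|A||B|/q+\sqrt{q|A||B|}$ incidences.*

**The network.** Let $\eta=\epsilon/4$, fix an odd prime $q\ge\max\{k,\eta^{-2}\}$, and enlarge $\Sigma_W$ to $\mathbb F_q$ with unused labels. Create agents $(u,\xi)$ and $(v,\zeta)$ for all $u\in U$, $v\in W$, and $\xi,\zeta\in\mathbb F_q^2$. For each $uv\in D$, join every $(u,\xi)$ to every $(v,\zeta)$ in $H$, and give this edge the *color*
$$\xi_2-\zeta_1\xi_1-\zeta_2\in\mathbb F_q.$$
Among the edges created for $uv$, each copy of $u$ or $v$ has exactly $q$ of each color. The maximum degree of $H$ is at most $K=kq^2$. Let $G^{\rm in}$ be empty, let $a=1$, and let every pair cost 1.

Each agent has one *pattern* for each label.

- For $(u,\xi)$ and $\alpha\in\Sigma_U$, the pattern contains, for every $uv\in D$, her edges of color $\psi_{uv}(\alpha)$ to copies of $v$.
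- For $(v,\zeta)$ and $\alpha\in\mathbb F_q$, the pattern contains all her edges of color $\alpha$.

**The games.** We construct games whose feasible solutions $F\subseteq E_H$ are exactly the sets containing a pattern of every agent.

For agent $i$, list the sets $Z_{i,1},Z_{i,2},\dots\subseteq\delta(i)$ that meet each of her patterns. There are at most $2^K$. If $F$ contains a pattern of $i$, it meets every listed set. If it contains none, then $\delta(i)\setminus F$ is a listed set that $F$ misses. It therefore suffices to require that $F$ meet every $Z_{i,h}$.

Greedily partition the agents into $K^2+1$ classes so that no two agents in a class have a common neighbor. Create one game for each class and each $h\le2^K$. In this game, call $i$ *active* if she belongs to the class and $Z_{i,h}$ exists. Set $c_i=1$ for active agents and $c_i=0$ for all others. Set $g_j(x_j,n_j)=n_j$ if $ij\in Z_{i,h}$ for some active $i$, and $g_j=0$ otherwise.

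Inactive agents always satisfy (1). Active agents have disjoint neighborhoods, so an active agent $i$ satisfies (1) exactly when $F$ meets $Z_{i,h}$. The number of games, $d=(K^2+1)2^K$, depends only on $\epsilon$.

**The gap.** Put $N=q^3|D|$. Suppose first that a labeling satisfies all of $D$. For each $uv\in D$, buy the $q^3$ edges between copies of $u$ and $v$ whose color is the label of $v$. This solution contains a pattern of every agent and costs $N$.

Now suppose that every labeling satisfies at most $\eta|D|$ edges, and let $F$ be feasible. Give each agent a label whose pattern lies in $F$. The sizes of the chosen patterns sum to $2N$. Hence $|F|\ge2N-I$, where $I$ counts the edges that lie in the chosen patterns of both endpoints.

Fix $uv\in D$ and $\alpha\in\mathbb F_q$. Let $A_\alpha$ be the set of $\xi$ for which $\psi_{uv}$ sends the label of $(u,\xi)$ to $\alpha$. Let $B_\alpha$ be the set of $\zeta$ for which $(v,\zeta)$ has label $\alpha$. The edges of color $\alpha$ that $uv$ contributes to $I$ are the incidences between the points $A_\alpha$ and the distinct lines $\{\xi:\xi_2=\zeta_1\xi_1+\zeta_2+\alpha\}$ with $\zeta\in B_\alpha$.

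Both $(A_\alpha)$ and $(B_\alpha)$ partition $\mathbb F_q^2$. By Lemma F.2 and the Cauchy–Schwarz inequality, $uv$ contributes at most
$$\sum_\alpha\Big(\frac{|A_\alpha||B_\alpha|}q+\sqrt{q|A_\alpha||B_\alpha|}\Big)\le q^3\big(p_{uv}+q^{-1/2}\big),\qquad\text{where }p_{uv}=q^{-4}\sum_\alpha|A_\alpha||B_\alpha|.$$
Here $p_{uv}$ is the probability that $uv$ is satisfied when each vertex independently takes the label of a uniformly random copy. Therefore $\sum_{uv}p_{uv}\le\eta|D|$, and $I\le2\eta N$.

It follows that $|F|\ge(2-2\eta)N>(2-\epsilon)N$. A $(2-\epsilon)$-approximation would thus distinguish the two cases of Lemma F.1. ∎
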